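# Reinforcement Learning with Borel Objectives: A Characterisation of Optimality-Preserving Translation to Average Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $\omega$-regular objective can be replaced by a finite limit-average reward machine whose optimal policies are optimal for the objective, whatever the transition probabilities are. We determine all bounded Borel objectives for which this is possible. Three conditions are necessary and sufficient: finitely many finite-state policies suffice on each state space, the value on Markov chains is a rational function with a subtraction-free denominator, and repeating a word produces only finitely many values. No automaton for the objective is assumed. As a consequence, a Borel language is translatable exactly when an $\omega$-regular set of runs can stand in for it on each state space. Among quantitative goals, ratio and mean–variance objectives have exact translations. Mean minus standard deviation has none, but acquires one on communicating MDPs, for which we prove a second characterisation.

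## 1 Introduction

A reinforcement learning (RL) agent has to act well in an environment whose dynamics it does not know. Most RL algorithms take "well" to mean a large discounted or average reward. The goals of their users come in many other forms, such as temporal properties, output per unit of cost, or a trade-off between mean and variability. A standard response is to compile the goal into a reward. The compilation is *optimality preserving* [2] if, for all transition probabilities, every reward-optimal policy is optimal for the goal.

Discounted rewards cannot achieve this even for reachability [2]. Le, Wagner, Witzman, Rabinovich and Ong [16] showed that limit-average rewards achieve it for all $\omega$-regular objectives, provided that the rewards come from a finite machine which sees states and actions. Their machine does more than monitor the specification: it learns the graph of the environment as the agent moves. This raises the question of how far such machines can go. Is $\omega$-regularity needed? Can non-linear quantitative goals be translated too?

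We answer these questions for all bounded Borel payoffs, without assuming continuity, prefix independence or any finite representation.

### Contributions

1. Our main result (Theorem 9) is that an objective is translatable if and only if it satisfies three conditions, on *memory*, *rationality* and *patience*. Whenever a translation exists, there is one that also preserves optimal values and $\epsilon$-optimality.

2. We obtain a converse to the theorem of [16]. A Borel language is translatable if and only if, on each state space, it almost surely contains an $\omega$-regular set with the same optimal value (Theorem 12).

3. We classify the continuous utilities of long-run frequencies. The translatable ones are those that are quasi-convex and rational with a subtraction-free denominator (Theorem 13).

4. We characterise the prefix-independent objectives that are translatable on communicating MDPs. Here a much weaker semialgebraic condition replaces rationality (Theorem 14).

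**Outline.** Section 2 fixes the setting and Section 3 derives the necessary conditions. Section 4 treats a Markov chain with a known graph, and Section 5 proves the main result. Section 6 gives the three classifications. Section 7 discusses related work.

## 2 Background

Fix a finite alphabet $\Sigma$. A *frame* consists of finite sets $S$ and $A$ of states and actions, non-empty sets $\mathrm{Act}(s)\subseteq A$ of enabled actions, an initial state $s_0$, and a label function $\lambda:S\times A\times S\to\Sigma$. A *Markov decision process (MDP)* over the frame adds a distribution $P(s,a,\cdot)$ for each enabled pair $(s,a)$. The frame is known. The function $P$, including its support, is not.

A *policy* maps finite runs to distributions over enabled actions. It is *finite-state* if it is deterministic and its action depends only on the current state and on the state of a finite automaton reading the transitions.

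**Objectives.** An *objective* is a bounded Borel function $f:\Sigma^\omega\to\mathbb R$. The value of a policy is $\mathcal J_f(\pi)=\mathbb E^\pi[f(\lambda(\rho))]$, where $\lambda(\rho)$ is the label sequence of the run $\rho$. We identify a language with its indicator function. An objective is *prefix independent* if $f(\ell w)=f(w)$ for all $\ell\in\Sigma$ and $w\in\Sigma^\omega$.

**Example 1.** Let $\xi_t(w)$ be the vector of letter frequencies in the first $t$ letters of $w$. A continuous function $\varphi$ on the simplex of distributions over $\Sigma$ defines the prefix-independent objective
$$f_\varphi(w)=\limsup_{t\to\infty}\varphi(\xi_t(w)).$$
Suppose that a plant outputs $0$ or $1$ at each step, and let $\xi$ be the frequency of $1$. Mean minus variance of the output is $\xi-\xi(1-\xi)=\xi^2$. Mean minus standard deviation is $\xi-\sqrt{\xi(1-\xi)}$.

**Optimality-Preserving Translations.** A *reward machine* $\mathcal R$ [23, 16] is a deterministic finite automaton that reads transitions $(s,a,s')$ and emits a real reward $r_t$ on each. The limit-average value of a policy is
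$$\mathcal J_{\mathcal R}(\pi)=\liminf_{t\to\infty}\ \mathbb E^\pi\Big[\frac1t\sum_{i<t}r_i\Big].$$
Some deterministic memoryless policy on the product of the MDP with $\mathcal R$ maximises this value [20, Ch. 9].

**Definition 2.** Fix an objective $f$ and a frame. A reward machine $\mathcal R$ is *optimality preserving* if, in every MDP over the frame, every $\mathcal J_{\mathcal R}$-optimal policy is $\mathcal J_f$-optimal. It is *exact* if, in every MDP over the frame:

1. under every policy, the average reward almost surely converges to a limit that is at most $f(\lambda(\rho))$;
2. under some $\mathcal J_f$-optimal policy, this limit almost surely equals $f(\lambda(\rho))$.

The objective is *translatable* if every frame has an optimality-preserving reward machine.

Exactness is a pathwise form of the two inequalities used in [16]. It implies that $\mathcal J_{\mathcal R}\le\mathcal J_f$ and that the two maxima agree. Hence every $\epsilon$-optimal policy for $\mathcal R$ is $\epsilon$-optimal for $f$, for all $\epsilon\geq0$.

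**Markov Chains.** A *graph* $G$ is a finite directed graph with an initial vertex and edges labelled in $\Sigma$. Every vertex has an outgoing edge, and there are no parallel edges. Let $\Delta(G)$ be the set of positive edge weightings $p$ that sum to one at each vertex. The Markov chain $(G,p)$ is an MDP with one action, and $\mu_{G,p}$ denotes the law of its label sequence. We call these laws *Markov laws*, and write $\mathfrak M_n$ for the set of those arising from graphs with at most $n$ vertices. BSCC stands for bottom strongly connected component.

For a finite word $u$, let $u\mu$ be the law of $u$ followed by a sample of $\mu$. Put $f(\mu)=\int f\,d\mu$.

We say that a state *enters* a copy of $(G,p)$ if it moves along the edges leaving the initial vertex, with their labels and probabilities. Entering emits no extra letter. In particular, a mixture of $k$ laws from $\mathfrak M_n$ lies in $\mathfrak M_{kn+1}$.

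**Definition 3.** A function on a product of open simplices, such as $\Delta(G)$, is *tame* if it is bounded and equals $N/D$, where $N$ is a real polynomial and $D$ is a non-zero polynomial with non-negative integer coefficients.

Tame functions are real analytic and form a ring.

We use the *Markov chain tree theorem* [17, 3]. Consider the spanning forests of a finite chain, with edges directed towards the roots, that have the largest possible number of edges. Weigh each by the product of its transition probabilities. The expected long-run frequency of $s'$, starting from $s$, is the total weight of the forests in which $s$ has root $s'$, divided by the total weight of all these forests.

It follows that long-run frequencies and probabilities of reaching BSCCs are tame functions of $p\in\Delta(G)$. Applying the theorem to the product with a reward machine shows that the limit-average value $\mathcal J_{\mathcal R}(G,p)$ is tame as well.

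## 3 Negative Results

Consider the following conditions on an objective $f$.

- **(M) Memory.** Every frame has finitely many finite-state policies such that, in each MDP over the frame, one of them is $\mathcal J_f$-optimal.
- **(R) Rationality.** For every graph $G$, the function $p\mapsto f(\mu_{G,p})$ is tame on $\Delta(G)$.
- **(P) Patience.** For all finite words $u,v$ and every Markov law $\mu$, the set $\{f(uv^k\mu):k\ge0\}$ is finite.

**Proposition 4.** *Every translatable objective satisfies (M), (R) and (P).*

A translation is only required to preserve optimal policies. However, the unknown probabilities may offer the agent any lottery, and this forces it to preserve values too. The argument follows the calibration of utilities in [19].

**Lemma 5.** *If $f$ is translatable, then every graph $G$ has a reward machine $\mathcal R_G$ with $\mathcal J_{\mathcal R_G}(G,p)=f(\mu_{G,p})$ for all $p\in\Delta(G)$.*

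*Proof.* Put $h(p)=f(\mu_{G,p})$. If $h$ is constant, use a constant reward. Otherwise fix $p^-,p^+$ with values $h^-<h^+$.

Build a frame from a new initial state and three copies of $G$. The initial state has actions $a$ and $b$, and every other state has one action. Give the copies weights $p$, $p^+$ and $p^-$. Action $a$ enters them with probabilities $\epsilon,\frac{1-\epsilon}2,\frac{1-\epsilon}2$. Action $b$ enters them with probabilities $0,t,1-t$.

The two actions have the same $f$-value when $t=t(p)$, where
$$\epsilon h(p)+(1-\epsilon)\frac{h^++h^-}2=t(p)\,h^++(1-t(p))\,h^-.\tag{1}$$
Since $h$ is bounded, we can fix $\epsilon>0$ so small that $t(p)\in(0,1)$ for all $p$.

Let $\mathcal R$ be optimality preserving for this frame. The limit-average values of $a$ and $b$ have the forms $\epsilon g(p)+c$ and $c'+c''t$, with constants independent of $p$ and $t$. Here $g(p)=\mathcal J_{\mathcal R'}(G,p)$, where $\mathcal R'$ simulates $\mathcal R$ on the runs that enter the first copy through $a$. A randomised policy obtains a convex combination of these two values.

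If $t>t(p)$, then $a$ is not optimal for $f$, so $\epsilon g(p)+c<c'+c''t$. If $t<t(p)$, the opposite strict inequality holds. Therefore $c''>0$ and $\epsilon g(p)+c=c'+c''t(p)$. Together with (1), this gives $h=\alpha g+\beta$ for constants $\alpha>0$ and $\beta$. Replace each reward $r$ of $\mathcal R'$ by $\alpha r+\beta$. ∎

*Proof of Proposition 4.* For (M), take the deterministic memoryless policies on the product of the frame with its reward machine. Condition (R) follows from Lemma 5 and the tree theorem.

For (P), we may assume that $v$ is non-empty. Consider the chain that emits $u$ and arrives at a hub. From the hub it follows a cycle labelled $v$ with probability $z$, and otherwise enters a chain generating $\mu$. Its graph $G$ is the same for all $z\in(0,1)$.

Let $a_k$ be the expected limit-average reward of $\mathcal R_G$, given that the cycle is taken exactly $k$ times. This depends only on the state of the machine after the $k$-th cycle, so it takes finitely many values. Lemma 5 gives
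$$\sum_k(1-z)z^kf(uv^k\mu)=\sum_k(1-z)z^ka_k\qquad(0<z<1).$$
Dividing by $1-z$ and comparing coefficients yields $f(uv^k\mu)=a_k$. ∎

**Example 6.** Every $\omega$-regular language satisfies the three conditions. To see this, take a deterministic Rabin automaton for it. Deterministic memoryless policies on the product are optimal [8]. The value on a chain is the probability of reaching an accepting BSCC of the product. Finally, $f(uv^k\mu)$ depends only on the automaton state after $uv^k$.

No condition follows from the other two. The discounted sum $\sum_t2^{-t-1}w_t$ on $\{0,1\}^\omega$ satisfies (M). It satisfies (R) by the tree theorem, applied to the chain stopped with probability $1/2$ at each step. It violates (P) on the words $0^k1^\omega$. By the proof of Theorem 13, the utility $|\xi-\frac12|$ violates only (R), and $\xi(1-\xi)$ violates only (M).

## 4 Warm-Up: A Markov Chain with Known Graph

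We first show how a finite machine can pay a non-linear function of probabilities that it does not know.

**Proposition 7.** *Let $G$ be strongly connected and let $h$ be tame on $\Delta(G)$. There is a reward machine whose average reward on $(G,p)$ converges almost surely to $h(p)$, for every $p\in\Delta(G)$.*

We call such a machine a *meter* for $h$. For the utility $\xi^2$ of Example 1 and independent outputs, a meter reads the outputs in pairs. During each pair it pays the product of the previous pair.

For the general case, fix integers $d_s\ge1$. A *record* $\omega$ lists, for each vertex $s$, a sequence of $d_s$ edges leaving $s$. Write $p^\omega$ for the product of the weights of all its entries. The following lemma is proved in Appendix A.

**Lemma 8.** *If $h$ is tame on $\Delta(G)$, there are integers $d_s\geq 1$, a non-empty set $\Omega$ of records and a function $y:\Omega\to\mathbb R$ such that*
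$$h(p)=\frac{\sum_{\omega\in\Omega}y(\omega)\,p^\omega}{\sum_{\omega\in\Omega}p^\omega}\qquad\text{for all }p\in\Delta(G).$$

*Proof of Proposition 7.* The machine works in rounds. A round starts at the initial vertex and records the first $d_s$ edges taken from each vertex $s$. It ends at the first return to the initial vertex at which the record is complete. If the record $\omega$ belongs to $\Omega$, the round is *accepted* and $y(\omega)$ is stored in a register. At every step the machine pays the content of the register, which is initially $0$.

The rounds are independent and identically distributed, with finite expected length. We may generate the chain from independent stacks of outgoing edges, one stack per vertex. Hence a round has record $\omega$ with probability $p^\omega$.

Group the rounds into epochs, each ending with its first accepted round. Let $T_k$ be the length of epoch $k$, and $Y_k$ the number stored at its end. The pairs $(T_k,Y_k)$ are independent and identically distributed. We have $\mathbb E\,T_1<\infty$ by Wald's identity, and $\mathbb E\,Y_1=h(p)$ by Lemma 8.

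The reward paid in epoch $k+1$ is $Y_kT_{k+1}$. Because payment is delayed by one epoch, these two factors are independent. The strong law of large numbers, applied separately to even and odd $k$, gives
$$\frac{\sum_{k\le m}Y_kT_{k+1}}{\sum_{k\le m+1}T_k}\longrightarrow h(p)\quad\text{almost surely.}$$
The unfinished epoch is negligible, since rewards are bounded and $T_k/k\to0$ almost surely. ∎

## 5 Main Result

**Theorem 9.** *For a bounded Borel objective $f$, the following are equivalent.*

1. *$f$ is translatable.*
2. *$f$ satisfies (M), (R) and (P).*
3. *Every frame has an exact reward machine for $f$.*

We have seen that $3\Rightarrow1\Rightarrow2$. The main obstacle to $2\Rightarrow3$ is that the payoff may depend on the initial part of a run in an arbitrary way, whereas a reward machine can keep only a finite summary of it. We first show that a finite summary is enough.

### 5.1 Constructing an Automaton

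Fix $n$ and let $\mathcal T_n=\{v\mu:v\in\Sigma^*,\ \mu\in\mathfrak M_n\}$. The *$n$-residual* of a word $u$ is the function
$$f_u:\mathcal T_n\to\mathbb R,\qquad f_u(\mu)=f(u\mu).$$
Since $f_{u\ell}(\mu)=f_u(\ell\mu)$, the $n$-residuals are the states of a deterministic automaton with transitions $f_u\xrightarrow{\ell}f_{u\ell}$.

**Proposition 10.** *Suppose that $f$ satisfies (M), and that it either satisfies (P) or takes values in $\{0,1\}$. Then for every $n$ there are finitely many $n$-residuals.*

The proof, in Appendix B, starts from an automaton supplied by (M). Words that reach the same state never rank two small chains in opposite orders. There are then three steps.

1. If a residual is not constant, two chains of bounded size detect this, even if the difference lies arbitrarily far in the future. The chains search for the difference at random, and the automaton prevents cancellation.
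2. Non-constant residuals therefore fall into finitely many classes up to positive affine maps.
3. Patience forces the affine map around every cycle to be the identity.

### 5.2 Reward Machine and Correctness

Assume (M), (R) and (P), and fix a frame. We first evaluate a single policy. As in [16], the machine learns the graph by storing the edges that it has seen.

**Lemma 11.** *For every finite-state policy $\sigma$ there is a reward machine $\mathcal R_\sigma$ such that, in every MDP over the frame, its average reward under $\sigma$ converges almost surely to $f(\lambda(\rho))$.*

*Proof.* Let $M$ be the memory of $\sigma$, let $n=|S||M|$, and let $Q$ be the finite set of $n$-residuals. Put $X=S\times M\times Q$. From $x=(s,m,q)$ draw one *potential edge* for each $s'\in S$. It carries the label of $(s,\sigma(s,m),s')$ and updates the three components accordingly. For any $P$, the policy induces a Markov chain $(X_t)$ on some of these edges. For each $x=(s,m,q)$, fix a word $u_x$ with residual $q$.

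*Step 1: the final BSCC determines the payoff.* Fix $P$, and let $\mu_x$ be the law of the labels starting from $x$. It does not depend on the third component, so $\mu_x\in\mathfrak M_n$. Put $\mathrm{val}(x)=f(u_x\mu_x)$. By the definition of residuals,
$$\mathbb E^\sigma[f(\lambda(\rho))\mid X_0,\dots,X_t]=\mathrm{val}(X_t).$$
By Lévy's martingale convergence theorem, this tends almost surely to $f(\lambda(\rho))$. Almost surely the chain also reaches a BSCC and visits each of its vertices infinitely often. Hence, almost surely,
$$f(\lambda(\rho))=\mathrm{val}(x)\quad\text{for every vertex $x$ of the BSCC reached.}\tag{2}$$

*Step 2: the machine.* Let $C$ be a non-empty strongly connected set of potential edges, and let $x$ be one of its vertices. Regard $(C,x)$ as a graph with initial vertex $x$, and define
$$h_{C,x}(p)=f(u_x\,\mu_{(C,x),p}).$$
This function is tame, by (R) applied to $(C,x)$ preceded by a path labelled $u_x$. Fix a meter for each of these finitely many functions.

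The machine stores $X_t$, the set $E$ of edges traversed so far, and the state of at most one meter. Whenever a new edge is traversed, it discards its meter. Let $x$ be the current vertex, and let $C$ be the set of edges inside the strongly connected component of $x$ in $(X,E)$. If $C\neq\emptyset$, the machine starts the meter for $h_{C,x}$. It pays the reward of its meter, or $0$ if it has none.

Every vertex seen so far can reach $x$ through $E$, so no edge of $E$ leaves the component of $x$. The run therefore stays in $C$ until the next new edge, and the machine is well defined. It does not depend on $P$.

*Step 3: correctness.* Let $\tau$ be the first time at which the chain has traversed all edges of a true BSCC. This is an almost surely finite stopping time. At time $\tau$ the last new edge is traversed, and the set $C$ computed then is that BSCC. Let $p$ be its true weighting. By the strong Markov property and Proposition 7, the average reward converges almost surely to $h_{C,X_\tau}(p)=\mathrm{val}(X_\tau)$. Now apply (2). ∎

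*Proof of Theorem 9, $2\Rightarrow3$.* Let $\sigma_1,\dots,\sigma_k$ be the policies given by (M). The machine $\mathcal R$ maintains the set $I$ of indices $i$ such that all actions so far agree with $\sigma_i$. It runs $\mathcal R_{\sigma_i}$ for every $i\in I$. It pays the reward of $\mathcal R_{\sigma_{\min I}}$, or $\inf f$ if $I=\emptyset$.

Fix $P$ and any policy $\pi$. Let $K_i$ be the set of runs that agree with $\sigma_i$ forever. For every Borel set $B$ of runs,
$$\mathbb P^\pi(B\cap K_i)\le\mathbb P^{\sigma_i}(B).\tag{3}$$
Indeed, consider a cylinder that agrees with $\sigma_i$. Its probability under $\pi$ is its probability under $\sigma_i$ multiplied by action probabilities, which are at most one. All other cylinders miss $K_i$. The inequality extends to Borel sets by the monotone class theorem.

By (3) and Lemma 11, the average reward of $\mathcal R_{\sigma_i}$ converges to $f(\lambda(\rho))$ on $\mathbb P^\pi$-almost every run in $K_i$. The set $I$ only shrinks, so it stabilises on every run. If its limit is non-empty, the average reward of $\mathcal R$ almost surely converges to $f(\lambda(\rho))$. Otherwise it converges to $\inf f$. This is the first requirement of exactness.

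Some $\sigma_i$ is optimal for $f$. Under this policy $I$ is never empty, which gives the second requirement. ∎

## 6 Languages, Utilities and Communicating MDPs

The results of this section are proved in Appendix C.

**Languages.** For qualitative objectives, Theorem 9 yields a converse to the theorem of [16].

**Theorem 12.** *For a Borel language $L\subseteq\Sigma^\omega$, the following are equivalent.*

1. *$L$ is translatable.*
2. *$L$ satisfies (M), and for every graph $G$ the truth of $\mu_{G,p}(L)=1$ does not depend on $p\in\Delta(G)$.*
3. *Every frame has an $\omega$-regular set $K\subseteq(S\times A\times S)^\omega$ of runs such that, in every MDP over the frame,*
$$\mathbb P^\pi(K\setminus\lambda^{-1}L)=0\ \text{ for all }\pi,\qquad\sup_\pi\mathbb P^\pi(K)=\sup_\pi\mathbb P^\pi(\lambda^{-1}L).$$

The language itself need not be $\omega$-regular. For instance, "the letter $1$ has positive upper frequency" satisfies (M), by Gimbert's theorem as stated in Appendix C.2. It holds almost surely in a BSCC exactly when that BSCC has an edge labelled $1$. It is therefore translatable. The language "the letter $1$ has upper frequency above $1/2$" violates condition 2.

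**Utilities of Frequencies.** A function is *quasi-convex* if its sublevel sets are convex.

**Theorem 13.** *Let $\varphi$ be continuous on the simplex of distributions over $\Sigma$. Then $f_\varphi$ is translatable if and only if $\varphi$ is quasi-convex and its restriction to the open simplex is tame.*

Two classical criteria therefore have exact reward machines on all finite MDPs. For letter rewards $r_\ell\in\mathbb R$, positive rational costs $c_\ell$ and $\kappa\ge0$, they are the ratio objective [9] and the variance-penalised objective [10], both evaluated on each run:
$$\frac{\sum_\ell r_\ell\xi_\ell}{\sum_\ell c_\ell\xi_\ell},\qquad\qquad\sum_\ell r_\ell\xi_\ell-\kappa\Big(\sum_\ell r_\ell^2\xi_\ell-\big(\sum_\ell r_\ell\xi_\ell\big)^2\Big).$$

Already on two letters, mean minus standard deviation and the maximum of two average rewards are not translatable, because they are not rational. Entropy and the negative squared distance to an interior target frequency are not translatable, because they are not quasi-convex.

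**Communicating MDPs.** An MDP is *communicating* if every state can reach every other along transitions of positive probability. This depends only on the support $E$ of $P$. Let $\Delta_E$ be the set of transition functions with support exactly $E$. An objective is *translatable on communicating MDPs* if Definition 2 holds with only these MDPs considered. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities.

**Theorem 14.** *A prefix-independent objective is translatable on communicating MDPs if and only if the following holds for every frame and every communicating support $E$: the set $\Delta_E$ is a finite union of relatively closed semialgebraic sets, on each of which a single finite-state policy is optimal.*

*In particular, $f_\varphi$ is translatable on communicating MDPs whenever $\varphi$ is continuous, quasi-convex and has a semialgebraic graph.*

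Thus both objectives of Example 1 are translatable on communicating MDPs, whilst only the first is translatable in general. The difference comes from irreversible lotteries such as the one in Lemma 5.

**Discussion.** Optimal policies for limit-average reward machines can be learned in the limit [16, Sec. 6]. Hence the same average-reward learner handles every objective satisfying (M), (R) and (P). Only the reward machine changes.

## 7 Related Work and Conclusion

Optimality-preserving translations were introduced by Alur et al. [2]. They translated reachability and safety to average rewards, and proved impossibility results for discounting and for machines that see only labels. The closest work to ours is Le et al. [16]. We take from it the ideas of storing observed edges and of penalising deviations from prescribed actions. Kazemi et al. [15] reduce absolute liveness specifications to average rewards on communicating MDPs. These works translate given classes of specifications and do not characterise the translatable ones.

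The expressivity of rewards is studied in [1, 6, 21, 22]. These works ask when a reward represents a given task or preference order, or compare particular formalisms. Our question differs in that only optimal policies must be preserved, whilst one finite machine must serve all transition functions. Zahavy et al. [24] handle concave utilities of expected occupancies using a sequence of changing rewards.

Comparing prefixes that a policy cannot tell apart is a standard device in the study of strategy complexity [13, 5], and Lemma 15 is an instance of it. Bouyer, Randour and Vandenhove [5] derive $\omega$-regularity from a single finite memory structure that serves both players on all infinite arenas. Proposition 10 concerns one player, finite MDPs and real payoffs, and allows the memory to grow with the frame. This growth is the reason its detection step is needed.

The rounds of our meters adapt the block simulations of Mossel and Peres [18], including their padding argument. The Newton polytope step in Lemma 8 comes from the theory of positive polynomials; see Handelman [14]. Paying an announcement according to several independent samples, as in Theorem 14, is the idea of multi-observation elicitation [7].

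**Conclusion.** A bounded Borel objective has an optimality-preserving translation to finite limit-average reward machines exactly when it satisfies (M), (R) and (P). For languages, such translations achieve precisely what $\omega$-regular sets achieve on each frame. For quantitative goals, they also cover non-linear criteria such as ratios and mean–variance trade-offs.

**Limitations.** We consider finite, fully observable MDPs, expectations of bounded payoffs, and deterministic reward machines. The necessity proofs use states with a single enabled action, as do the examples in [2, 16]. The positive results hold in particular when all actions are always enabled.

We characterise existence, whereas [2, 16] also ask for a computable translation. Our construction is effective once the policies in (M), the residual automata and the polynomials in (R) are given. These are computable for the ratio and variance objectives with rational data. The machines can be very large, and we make no claim about sample complexity.

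## References

[1] D. Abel, W. Dabney, A. Harutyunyan, M. K. Ho, M. L. Littman, D. Precup and S. Singh. On the expressivity of Markov reward. *NeurIPS*, 2021.

[2] R. Alur, S. Bansal, O. Bastani and K. Jothimurugan. A framework for transforming specifications in reinforcement learning. In *Principles of Systems Design*, 2022. arXiv:2111.00272.

[3] V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters* 8, 1989.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] P. Bouyer, M. Randour and P. Vandenhove. Characterizing omega-regularity through finite-memory determinacy of games on infinite graphs. *TheoretiCS* 2, 2023.

[6] M. Bowling, J. D. Martin, D. Abel and W. Dabney. Settling the reward hypothesis. *ICML*, 2023.

[7] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

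[8] K. Chatterjee, L. de Alfaro and T. A. Henzinger. The complexity of stochastic Rabin and Streett games. *ICALP*, 2005.

[9] C. von Essen and B. Jobstmann. Synthesizing systems with optimal average-case behavior for ratio objectives. arXiv:1102.4118, 2011.

[10] J. A. Filar, L. C. M. Kallenberg and H.-M. Lee. Variance-penalized Markov decision processes. *Mathematics of Operations Research* 14, 1989.

[11] H. Gimbert. Pure stationary optimal strategies in Markov decision processes. *STACS*, 2007.

[12] H. Gimbert and E. Kelmendi. Two-player perfect-information shift-invariant submixing stochastic games are half-positional. arXiv:1401.6575.

[13] H. Gimbert and W. Zielonka. Games where you can play optimally without any memory. *CONCUR*, 2005.

[14] D. Handelman. *Positive Polynomials, Convex Integral Polytopes, and a Random Walk Problem*. Lecture Notes in Mathematics 1282, Springer, 1987.

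[15] M. Kazemi, M. Perez, F. Somenzi, S. Soudjani, A. Trivedi and A. Velasquez. Average reward reinforcement learning for omega-regular and mean-payoff objectives. *Journal of Artificial Intelligence Research* 85, 2026.

[16] X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich and L. Ong. Reinforcement learning with LTL and $\omega$-regular objectives via optimality-preserving translation to average rewards. *NeurIPS*, 2024. arXiv:2410.12175.

[17] F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory* 32, 1986.

[18] E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica* 25, 2005.

[19] J. von Neumann and O. Morgenstern. *Theory of Games and Economic Behavior*, second edition. Princeton University Press, 1947.

[20] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[21] J. Skalse and A. Abate. On the limitations of Markovian rewards to express multi-objective, risk-sensitive, and modal tasks. *UAI*, 2023.

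[22] R. Subramani, M. Williams, M. Heitmann, H. Holm, C. Griffin and J. Skalse. On the expressivity of objective-specification formalisms in reinforcement learning. *ICLR*, 2024.

[23] R. Toro Icarte, T. Klassen, R. Valenzano and S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.

[24] T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.

## A Supplementary Materials for Section 4

*Proof of Lemma 8.* If every vertex has one outgoing edge, then $\Delta(G)$ is a point and a single record suffices. Assume otherwise, and write $h=N/D$ as in Definition 3. For a polynomial $F$, let $\operatorname{supp}F$ be the set of exponents of its monomials.

Multiply the monomials of $N$ and $D$ by suitable powers of the sums $\sum_{e\text{ leaving }s}p_e$, which equal one on $\Delta(G)$. We can thereby make $N$ and $D$ homogeneous of a common positive degree in the variables of each vertex. Now $N/D$ is unchanged when the variables of one vertex are rescaled. It is therefore bounded on the whole positive orthant.

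We claim that $\operatorname{supp}N$ lies in the convex hull of $\operatorname{supp}D$. Otherwise some vector $\theta$ satisfies
$$\max_{\alpha\in\operatorname{supp}N}\langle\theta,\alpha\rangle>\max_{\beta\in\operatorname{supp}D}\langle\theta,\beta\rangle.$$
After perturbing $\theta$, the first maximum is attained only once. Along $p_e=\exp(t\theta_e)$ we then have $|N/D|\to\infty$, a contradiction.

Each $\alpha\in\operatorname{supp}N$ is thus a rational convex combination of elements of $\operatorname{supp}D$. So, for some $m\ge1$, the monomial $p^{m\alpha}$ occurs in $D^m$. Put $F_\alpha=(D+p^\alpha)^{m-1}$. Then $p^\alpha F_\alpha$ is a positive combination of the polynomials $p^{j\alpha}D^{m-j}$ with $1\le j\le m$. Likewise, $DF_\alpha$ is a positive combination of those with $0\le j\le m-1$. Hence
$$\operatorname{supp}(p^\alpha F_\alpha)\subseteq\operatorname{supp}(DF_\alpha).$$
This inclusion survives multiplication by polynomials with non-negative coefficients. After multiplying $N$ and $D$ by $\prod_\alpha F_\alpha$, we may therefore assume $\operatorname{supp}N\subseteq\operatorname{supp}D$. Homogeneity is preserved, and $D$ still has non-negative integer coefficients.

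Finally, multiply $N$ and $D$ by $\prod_ep_e^K$, where $\binom{2K}K$ exceeds every coefficient of $D$. Let $d_s$ be the resulting degree at vertex $s$, and let $N_\alpha,D_\alpha$ be the coefficients of $p^\alpha$. Every $\alpha\in\operatorname{supp}D$ has all entries at least $K$, and some vertex has at least two outgoing edges. So at least $\binom{2K}K$ records $\omega$ have $p^\omega=p^\alpha$ as monomials. Put exactly $D_\alpha$ of them into $\Omega$, and give them the value $y(\omega)=N_\alpha/D_\alpha$. Then $\sum_\Omega p^\omega=D$ and $\sum_\Omega y(\omega)p^\omega=N$. ∎

## B Supplementary Materials for Section 5

Throughout this appendix, $f$ satisfies (M).

**Lemma 15.** *For every $n$ there is a deterministic finite automaton $\mathcal A_n$ over $\Sigma$ such that, whenever $u$ and $u'$ reach the same state,*
$$\big(f(u\mu)-f(u\nu)\big)\big(f(u'\mu)-f(u'\nu)\big)\ge0\qquad\text{for all }\mu,\nu\in\mathfrak M_n.$$

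*Proof.* Up to isomorphism there are finitely many graphs with at most $n$ vertices. By taking a product of automata, it suffices to treat $\mu=\mu_{G,p}$ and $\nu=\mu_{G',p'}$ for fixed $G,G'$ and arbitrary $p,p'$.

Build a frame with states $s_0$, $g_\ell$ and $c_\ell$ for $\ell\in\Sigma$, together with disjoint copies of $G$ and $G'$. From $s_0$ and from each $g_\ell$, the only action moves uniformly to one of the states $g_{\ell'}$ or $c_{\ell'}$, emitting $\ell'$. Each $c_\ell$ has two actions, which enter $G$ and $G'$ respectively. All other states have one action. For every non-empty word $u$, exactly one finite run $\rho_u$ of positive probability emits $u$ and ends in some $c_\ell$.

Let $\sigma_1,\dots,\sigma_k$ be the policies given by (M). They are finite-state, so a finite automaton computes $u\mapsto(\sigma_1(\rho_u),\dots,\sigma_k(\rho_u))$. Choose it so that only the empty word reaches its initial state.

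For given $p,p'$, some $\sigma_i$ is optimal. If $f(u\mu)>f(u\nu)$, this policy must enter $G$ after $\rho_u$, since otherwise changing that one decision would improve it. Likewise, if $f(u'\mu)<f(u'\nu)$, it must enter $G'$ after $\rho_{u'}$. So $u$ and $u'$ then reach different states. ∎

**Lemma 16.** *Let $u,u'$ reach the same state of $\mathcal A_{3n+1}$, and let $Z\subseteq\mathfrak M_n$. If $\mu\mapsto f(u\mu)$ is not constant on $Z$, there are $\alpha\ge0$ and $\beta$ with $f(u'\mu)=\alpha f(u\mu)+\beta$ for all $\mu\in Z$.*

*Proof.* Choose $\mu^\pm\in Z$ with $f(u\mu^+)>f(u\mu^-)$. Define $\alpha,\beta$ by requiring the identity at these two laws. Lemma 15 gives $\alpha\ge0$. By linearity, the identity holds at every $\mu_t=t\mu^++(1-t)\mu^-$.

Let $\nu\in Z$ and put $\nu'=\epsilon\nu+(1-\epsilon)\mu_{1/2}$. For small $\epsilon>0$ there is $t_0\in(0,1)$ with $f(u\nu')=f(u\mu_{t_0})$. All these mixtures lie in $\mathfrak M_{3n+1}$. Lemma 15 therefore gives $f(u'\nu')\le f(u'\mu_t)$ for $t>t_0$, and the opposite inequality for $t<t_0$. Hence $f(u'\nu')=f(u'\mu_{t_0})$. So the identity holds at $\nu'$, and by linearity at $\nu$. ∎

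*Proof of Proposition 10.* Fix $n$ and write $\mathcal T=\mathcal T_n$. Let $\overline{\mathcal T}$ be the set of countable mixtures of members of $\mathcal T$. Both sets are closed under prefixing a letter. The formula $f_u(\mu)=f(u\mu)$ extends $f_u$ linearly to $\overline{\mathcal T}$.

Call $u$ *live* if $f_u$ is not constant on $\mathcal T$, or equivalently on $\overline{\mathcal T}$. Every prefix of a live word is live.

*Step 1: there is $n'\ge n$ such that, for every live $u$, the function $f_u$ is non-constant on $W=\overline{\mathcal T}\cap\mathfrak M_{n'}$.*

Let $Z=\mathfrak M_n\cup\Sigma\mathfrak M_n$, which is contained in $\mathcal T\cap\mathfrak M_{n+1}$. Suppose that, for every $v$, the function $f_{uv}$ has a constant value $c_v$ on $Z$. Then $c_{v\ell}=c_v$, because $f_{uv\ell}(\mu)=f_{uv}(\ell\mu)$ for $\mu\in\mathfrak M_n$. So $f_u$ is constant on $\mathcal T$. Consequently, for live $u$ there are a word $v$ and laws $\mu,\nu\in Z$ with
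$$f(uv\mu)>f(uv\nu).$$

Let $q$ be the state of $\mathcal A_{n+1}$ after $uv$. Draw a random word $v'$ by repeatedly stopping with probability $1/2$ and otherwise appending a uniform letter. Define two laws:

- $\hat\nu$ emits $v'$ and then follows $\nu$;
- $\hat\mu$ emits $v'$, and then follows $\mu$ if $uv'$ reaches $q$ and $\nu$ otherwise.

Both lie in $\overline{\mathcal T}$. Each is generated by a chain that remembers the automaton state and the last letter until it enters a chain for $\mu$ or $\nu$. They therefore lie in $\mathfrak M_{n'}$ for
$$n'=|\Sigma|\,|\mathcal A_{n+1}|+2(n+1)+1,$$
which does not depend on $u$ or $v$. Moreover,
$$f_u(\hat\mu)-f_u(\hat\nu)=\sum_{v':\ uv'\text{ reaches }q}\Pr(v')\,\big(f(uv'\mu)-f(uv'\nu)\big).$$
By Lemma 15 every term is non-negative, and the term $v'=v$ is positive. This proves Step 1.

*Step 2: if live words $u,u'$ reach the same state of $\mathcal B=\mathcal A_{3(n'+1)+1}$, then $f_{u'}=\alpha f_u+\beta$ on $\mathcal T$ for some $\alpha>0$ and $\beta$.*

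By Step 1 and Lemma 16, such an identity holds on $W$. Here $\alpha>0$ because $f_{u'}$ is also non-constant on $W$. We show by induction on $v$ that, with the same constants,
$$f_{u'v}=\alpha f_{uv}+\beta\quad\text{on }W.\tag{4}$$
Assume (4) for $v$. There are two cases.

- If $uv$ is not live, then $f_{u'v}$ is constant on $W$ by (4). By Step 1, $u'v$ is not live either. Both functions are then constant on $\overline{\mathcal T}$, so the identity holds on $\Sigma W$.
- If $uv$ is live, apply Lemma 16 to $uv$, $u'v$ and the set $W\cup\Sigma W\subseteq\mathfrak M_{n'+1}$. It gives an affine identity on that set. Its constants are $\alpha$ and $\beta$, by (4) and because $f_{uv}$ is non-constant on $W$.

In both cases the identity holds on $\Sigma W$, which is (4) for every word $v\ell$. Since $\mathfrak M_n\subseteq W$, the identities (4) for all $v$ prove Step 2.

*Step 3: if $u$ and $uv$ are live and reach the same state of $\mathcal B$, then $f_{uv}=f_u$.*

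Write $f_{uv}=\alpha f_u+\beta$ as in Step 2. Evaluating at $v^k\mu$ gives $f_{uv^{k+1}}=\alpha f_{uv^k}+\beta$ on $\mathcal T$.

Suppose first that (P) holds. Choose $\mu,\nu\in\mathcal T$ with $f_u(\mu)\ne f_u(\nu)$. Both are Markov laws, so the sequence
$$f(uv^k\mu)-f(uv^k\nu)=\alpha^k\big(f_u(\mu)-f_u(\nu)\big)$$
takes finitely many values. As $\alpha>0$, this forces $\alpha=1$. Then $f_{uv^k}=f_u+k\beta$, and boundedness forces $\beta=0$.

Suppose instead that $f$ takes values in $\{0,1\}$. For a live word $u$, choose a word $y$ and $\mu\in\mathfrak M_n$ with $f(uy\mu)>0$. Consider the conditional probability of $\{w:f(uyw)=1\}$ given the first $t$ edges of the chain generating $\mu$. Each of its values has the form $f_u(yy'\mu')$ with $\mu'\in\mathfrak M_n$. By Lévy's theorem it tends to $1$ with positive probability, so $\sup_{\mathcal T}f_u=1$. Symmetrically, $\inf_{\mathcal T}f_u=0$. The same holds for the live word $uv$, so $\alpha=1$ and $\beta=0$.

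*Conclusion.* A live word of length at least $|\mathcal B|$ has two distinct prefixes that reach the same state. By Step 3, deleting the part between them does not change its residual. So live words have finitely many residuals. Any other word has the same residual as its shortest non-live prefix. That prefix is empty or extends a live word by one letter, which leaves finitely many possibilities. ∎

## C Supplementary Materials for Section 6

### C.1 Proof of Theorem 12

Under (M), Proposition 10 applies to $f=\mathbf 1_L$. Hence so does Step 1 of the proof of Lemma 11, which does not use (R). By (2), $\mathrm{val}(x)\in\{0,1\}$ for every vertex $x$ of a reachable BSCC.

*$1\Rightarrow2$.* Proposition 4 gives (M) and (R). Regard $(G,p)$ as an MDP with one action, and form the chain on $X$ as in Lemma 11. Its reachable BSCCs do not depend on $p\in\Delta(G)$. At each of their vertices, $\mathrm{val}(x)=f(u_x\mu_x)$ is continuous in $p$ by (R). It takes values in $\{0,1\}$ and $\Delta(G)$ is connected, so it is constant. By (2), $\mu_{G,p}(L)=1$ exactly when all these constants equal $1$.

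*$2\Rightarrow3$.* Repeat the construction of Section 5.2, replacing the meter for $h_{C,x}$ by a constant reward. This reward is $1$ if $h_{C,x}$ is identically $1$, and $0$ otherwise. For the BSCC actually reached, it equals $\mathrm{val}(x)$ by condition 2. Pay $0$ when $I=\emptyset$.

The proof in Section 5.2 shows that the resulting machine is exact. Its rewards lie in $\{0,1\}$ and are eventually constant on every run. Let $K$ be the set of runs on which they are eventually $1$. This set is $\omega$-regular, and exactness gives the two required properties.

*$3\Rightarrow1$.* Label each transition by itself. By Example 6 and Theorem 9, or by [16], the set $K$ has an optimality-preserving reward machine. Every optimal policy $\pi$ of this machine satisfies
$$\mathbb P^\pi(\lambda^{-1}L)\ge\mathbb P^\pi(K)=\sup_{\pi'}\mathbb P^{\pi'}(K)=\sup_{\pi'}\mathbb P^{\pi'}(\lambda^{-1}L).\qquad∎$$

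### C.2 Proof of Theorem 13

Since $\varphi$ is uniformly continuous, $f_\varphi$ is prefix independent and so satisfies (P). By Theorem 9, it suffices to prove three claims.

*Claim 1: $f_\varphi$ satisfies (R) if and only if $\varphi$ is tame.*

Assume (R). Take the complete graph on $\Sigma$, with loops, in which every edge into $\ell$ has label $\ell$ and weight $\xi_\ell$. Its value is $\varphi(\xi)$. Substituting the $\xi_\ell$ for the edge variables shows that $\varphi$ is tame.

Conversely, write $\varphi=N/D$ with $N$ and $D$ homogeneous of the same degree. We first restrict this representation to the face of a non-empty set $\Gamma\subseteq\Sigma$. Substitute one variable $t$ for all coordinates outside $\Gamma$, and expand $N=\sum_it^iN_i$ and $D=\sum_it^iD_i$. Let $j$ be least with $D_j\ne0$. Boundedness as $t\to0$ gives $N_i=0$ for $i<j$. By continuity, $\varphi=N_j/D_j$ on the interior of the face.

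Now take a BSCC of a graph, and let $\Gamma$ be its set of labels. By the tree theorem, its label frequencies are proportional to non-zero polynomials $F_\ell(p)$, $\ell\in\Gamma$, with non-negative integer coefficients. Runs that end in it almost surely have payoff $N_j(F(p))/D_j(F(p))$, which is tame. Multiplying by the probability of reaching the BSCC and summing over BSCCs proves (R).

*Claim 2: if $\varphi$ is quasi-convex, then $f_\varphi$ satisfies (M).*

An objective is *submixing* if
$$f(u_0v_0u_1v_1\cdots)\le\max\{f(u_0u_1\cdots),\,f(v_0v_1\cdots)\}$$
for all non-empty finite words $u_i,v_i$. Gimbert's theorem [11] (see also [12, Thm. 5.2]) states that a bounded Borel objective which is prefix independent and submixing has a deterministic memoryless optimal policy in every finite MDP. To apply its version with labels on states, store the last label in the state. The theorem then gives (M).

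The frequency vector of a prefix of the interleaved word is a convex combination of the frequency vectors of prefixes of the two component words. The lengths of both these prefixes tend to infinity. Quasi-convexity therefore shows that $f_\varphi$ is submixing.

*Claim 3: if $\varphi$ is tame and $f_\varphi$ satisfies (M), then $\varphi$ is quasi-convex.*

Let $\Delta^\circ$ be the open simplex, and suppose that $\varphi$ is not quasi-convex. By continuity, there is a non-empty open set $O\subseteq\Delta^\circ\times\Delta^\circ$ of pairs $(\xi,\eta)$ for which the maximum of $\varphi$ on the segment $[\xi,\eta]$ exceeds its values at both ends.

Take the frame with state set $\Sigma$ and actions $a,b$, in which transitions into $\ell$ have label $\ell$. Let $a$ draw the next state from $\xi$, and let $b$ draw it from $\eta$. The policies given by (M) induce finitely many BSCCs $C$, which are the same for all $\xi,\eta\in\Delta^\circ$. In each, the frequency $t_C(\xi,\eta)\in[0,1]$ of action $b$ is analytic, and the vector of label frequencies is
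$$\zeta_C=(1-t_C)\,\xi+t_C\,\eta.$$

Choosing $b$ with a fixed probability attains any point of the segment. So, for $(\xi,\eta)\in O$, an optimal policy from the list has a BSCC $C$ for which $\zeta_C$ maximises $\varphi$ on the segment. This point is interior to the segment. Hence the directional derivative
$$H_C(\xi,\eta)=d\varphi_{\zeta_C}(\eta-\xi)$$
vanishes there.

The zero sets of the finitely many analytic functions $H_C$ thus cover $O$. One of them must vanish on all of the connected set $\Delta^\circ\times\Delta^\circ$. Put $\eta=\xi+\epsilon\theta$ for a tangent vector $\theta$, divide by $\epsilon$, and let $\epsilon\to0$. Since $\zeta_C\to\xi$, we obtain $d\varphi_\xi(\theta)=0$ for all $\xi$ and $\theta$. So $\varphi$ is constant, a contradiction. ∎

### C.3 Proof of Theorem 14

*Necessity.* Let $\mathcal R$ be optimality preserving on communicating MDPs. The product with $\mathcal R$ has finitely many deterministic memoryless policies, and their limit-average values are tame on $\Delta_E$. The set on which a given one has the largest value is relatively closed and semialgebraic. On this set the policy is optimal for $\mathcal R$, and hence for $f$. These sets cover $\Delta_E$.

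*Sufficiency.* We may assume that some state has at least two enabled actions. Call such states *choice states*.

Every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [4, Thm. 2.7.2]. Apply this to the closures of the covering sets. For each communicating support $E$ we obtain polynomials $q^E_1,\dots,q^E_m$ and a finite cover of $\Delta_E$ by sets
$$B=\{P\in\Delta_E:q_j^E(P)\ge0\text{ for all }j\in J_B\}.$$
Each $B$ has a finite-state policy $\sigma_B$ that is optimal throughout $B$.

A *message* is a triple $(E,B,J)$ with $J_B\subseteq J\subseteq\{1,\dots,m\}$. Choose $d\geq1$ at least as large as the degrees of all the polynomials. For each message there is a function $Y$ of $d$ independent outcomes of every enabled pair such that
$$\mathbb E\,Y=\sum_{j\in J}q_j^E(P)\quad\text{for all }P.$$
To construct it, replace each monomial by the indicator that distinct designated samples have the corresponding outcomes. Let $c$ bound $|Y|$ over all messages, and put $K=c+1$.

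The reward machine has three phases.

1. It reads a message from a fixed number of actions taken in choice states, one bit per action. Every bit string denotes a message, and every message has a code.
2. It records the next $d$ outcomes of each enabled pair. It waits until this record is complete, every transition of $E$ has been seen in this phase, and the current state is $s_0$.
3. It pays $K|E|+Y$ at every step, for as long as the actions agree with $\sigma_B$ started afresh.

All other rewards are $0$, including all rewards after a deviation. The payments in phase 3 are strictly positive, and the reward is eventually constant on every run.

Fix a communicating $P$ with support $E^*$. From every state, a choice state can be reached through states with only one action. Thus phase 1 ends almost surely under every policy, and any message can be sent.

Generate the outcomes after phase 1 from independent stacks, one for each enabled pair. Then $Y$ is defined even if phase 2 never ends, and its mean given the message is $\sum_{j\in J}q_j^E(P)$. The limit reward is $0$ if $E\not\subseteq E^*$, and at most $K|E|+Y$ otherwise. Its expectation given the message is therefore at most
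$$V^*=K|E^*|+\sum_j\max\{q_j^{E^*}(P),0\}.$$
For $E\subsetneq E^*$ the bound is strict, since $K(|E^*|-1)+c<K|E^*|$.

The value $V^*$ is attainable. Send $E^*$, a set $B$ containing $P$, and $J=\{j:q_j^{E^*}(P)\ge0\}$. Then choose actions uniformly until phase 2 ends, and obey $\sigma_B$ afterwards.

Every reward-optimal policy must therefore almost surely send a message with $E=E^*$ and $q_j^{E^*}(P)\ge0$ for all $j\in J$. Since $J\supseteq J_B$, this implies $P\in B$. Because the payments are positive, the policy must also almost surely complete phase 2 and obey $\sigma_B$ forever. So, after an almost surely finite stopping time, it follows an $f$-optimal policy from $s_0$. By prefix independence, it is optimal for $f$.

*The last assertion.* Let $\varphi$ be continuous and quasi-convex, with a semialgebraic graph. By Claim 2 of Appendix C.2, finitely many finite-state policies suffice. The value of each is a sum over BSCCs of the probability of reaching the BSCC times $\varphi$ of its label frequencies. By the tree theorem, this is a continuous semialgebraic function on $\Delta_E$. The sets on which each policy has the largest value form the required cover. ∎
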